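\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\tO}{\tilde O}

\title{Logarithmic Multi-Calibeating at the Optimal Calibration Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to multi-calibeat $N$ forecasters, each using at most $m$ values, while staying calibrated. For the Brier and log losses and any fixed number $K$ of outcomes, we give a black-box reduction to calibration alone. It attains the optimal multi-calibeating rate $O(\log N+m\log T)$ and loses only a factor $m\cdot\mathrm{polylog}(T)$ in calibration. Hence, for $m=T^{o(1)}$, optimal multi-calibeating does not change the minimax exponent of calibration. For the Brier loss, we then give an explicit algorithm with the same multi-calibeating rate whose calibration exponent is strictly below $\frac{K-1}{K+1}$ whenever $m$ is polynomially smaller than $T^{(K-1)/(K+1)}$. A lower bound shows that this threshold on $m$ cannot be raised. For binary outcomes the calibration error is $\tO(m^{1/46}T^{15/46})$. Earlier work gave a logarithmic calibeating rate with $\tO(\sqrt T)$ calibration, or $\tO(T^{1/3})$ for both.
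\end{abstract}

\section{Introduction}

A learner who post-processes external forecasts has two natural goals. Its probabilities should be calibrated \cite{FV98}. It should also keep the information in the forecasts, in the sense that its loss is at most their refinement score. Foster and Hart \cite{FH23} named the second goal \emph{calibeating}.

Chen, Huang, Jordan and Luo \cite{CHJL26} showed that, for the Brier and log losses, $N$ forecasters with $m$ values each can be calibeaten at rate $O(\log N+m\log T)$, and that this is essentially optimal. For the Brier loss, they also gave a meta-algorithm that follows a reference algorithm while staying calibrated. With binary outcomes it keeps the logarithmic rate and has calibration error $\tO(\sqrt T)$. With more outcomes, its calibeating rate becomes polynomial in $T$. Hu, Tian and Yang \cite{HTY26} later obtained $\tO(T^{1/3})$ for both objectives in the binary case. They also proved that, against an arbitrary reference, regret and calibration error cannot both be $o(T^{1/3})$. So no general theorem about following a reference can pass this exponent. This leaves open whether calibeating itself makes calibration any harder.

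\subsection{Our Results}

We show that it does not when $m$ is small. Our algorithms use the fact that a forecaster with few values is necessarily coarse. If the outcome probabilities concentrate near a few points, calibration is easy. If they do not, the learner gains a lead over every $m$-valued forecaster, and it can spend this lead on running a calibration algorithm.

\paragraph{Multi-calibeating $+$ calibration $=$ calibration (Section~\ref{sec:reduction}).}
For the Brier and log losses, Theorem~\ref{thm:reduction} turns any algorithm with calibration rate $\beta(\cdot)\ge1$ into one with multi-calibeating rate $2\ln N+O(m\log T)$ and calibration rate $\tO(m\,\beta(\lceil T/m\rceil))$. The latter does not depend on $N$. For $m=T^{o(1)}$, the optimal calibeating rate and the optimal calibration exponent, whatever its value, are therefore attained together (Corollary~\ref{cor:minimax}).

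\paragraph{Below the discretization exponent (Section~\ref{sec:explicit}).}
A uniform grid leads to the calibration exponent $\frac{K-1}{K+1}$, and the earlier simultaneous guarantees do not go below it. For the Brier loss, Theorem~\ref{thm:explicit} combines logarithmic multi-calibeating with the smaller exponent $\frac{31K-32}{31K+30}$. We have not optimized this number. For $m=T^{o(1)}$, any better exponent for calibration alone carries over by Theorem~\ref{thm:reduction}.

\paragraph{The number of forecast values matters (Section~\ref{sec:lower}).}
For the Brier loss, Theorem~\ref{thm:lower} shows that logarithmic calibeating forces calibration error $\Omega(m)$, for $m$ up to about $T^{(K-1)/(K+1)}$. At that value of $m$, Theorem~\ref{thm:explicit} is tight up to logarithmic factors.

\medskip
Table~\ref{tab} compares the rates. We treat $K$ as a constant throughout. Our hidden factors are as large as $2^{O(K^2)}$, whereas those of \cite{CHJL26} are polynomial in $K$.

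\begin{table}[t]
\centering\small
\caption{Simultaneous guarantees. Here $\beta^*(T)$ is the minimax rate of calibration alone, $\gamma=\frac{31K-32}{31K+30}$, and $\kappa=\frac{2}{(K-1)(31K+30)}$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Setting & Result & Multi-calibeating & Calibration\\
\midrule
Brier, $K=2$ & \cite{CHJL26} & $O(\log N+m\log T)$ & $\tO(T^{1/2})$\\
 & \cite{HTY26} & $\tO(\log N+m+T^{1/3})$ & $\tO(T^{1/3})$\\
 & \textbf{Cor.~\ref{cor:binary}} & $O(\log N+m\log T)$ & $\tO(\min\{m^{1/46}T^{15/46},T^{1/3}\})$\\
\midrule
Brier, $K\ge3$ & \cite{CHJL26} & $\tO(\log N+m+T^{\frac{K-1}{K+1}})$ & $\tO(T^{\frac{K-1}{K+1}})$\\
 & \textbf{Thm.~\ref{thm:explicit}} & $O(\log N+m\log T)$ & $\tO(\min\{m^{\kappa}T^{\gamma},T^{\frac{K-1}{K+1}}\})$\\
\midrule
Brier or log & \textbf{Cor.~\ref{cor:minimax}} & $O(\log N+m\log T)$ & $\tO(m(1+\beta^*(T)))$\\
\bottomrule
\end{tabular}
\end{table}

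\subsection{Related Work}

\paragraph{Calibeating and recalibration.}
Simultaneous guarantees were first studied in \cite{FH23,LNPR22}, and the closest works to ours are \cite{CHJL26,HTY26}. The results of \cite{HTY26} cover Lipschitz proper losses with binary outcomes, which excludes the log loss. Calibeating for other proper losses is studied in \cite{FGM26,FH26}. Our lower bound adapts the hard instance and the argument of \cite{CLNR26,HTY26}.

\paragraph{Calibration rates.}
The exponent $\frac{K-1}{K+1}$ for the Brier loss appears in \cite{FH23,FKO25}, and $\tO(T^{1/3})$ for the binary log loss in \cite{LSS25}. For $\ell_1$-calibration, Dagan et al.\ \cite{DDF25} passed the classical exponent using a variant of the sign-preservation game of Qiao and Valiant \cite{QV21}. Later work includes \cite{DF26,Chen26,Exp26,Opt26}. Section~\ref{sec:explicit} takes two ideas from \cite{DDF25}: later rounds can cancel earlier rounding errors, and the direction of rounding can be chosen by a biased dyadic recursion. We give a short recursion suited to squared error, and do not claim that it is the strongest available.

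\paragraph{Defensive forecasting and online clustering.}
Lemma~\ref{lem:defensive} is a finite version of randomized defensive forecasting \cite{VS05,Vovk07}. Zhang \cite{Zhang26} also feeds surrogate probabilities to a calibration procedure. Our partition doubles a threshold when too many clusters appear, as in online $k$-means \cite{LSS16}, which builds on \cite{Mey01}. Counting the heavy cells of a quadtree is a standard tool for coresets \cite{FS05}.

\section{Model}

We follow the model of \cite{CHJL26}. Fix $K\ge2$, let $d=K-1$, and let $\Delta_K$ be the probability simplex. In round $t\in[T]$, the learner sees forecasts $q_t^{(1)},\dots,q_t^{(N)}\in\Delta_K$, predicts $p_t\in\Delta_K$, and then sees $y_t\in\{e_1,\dots,e_K\}$. Forecasts and outcomes are fixed in advance. Forecaster $n$ uses a set $Q^{(n)}$ of at most $m\le T$ values. The learner knows $T\ge2$ and $m$; Remark~\ref{rem:m} removes the need to know $m$.

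The loss $\ell(p,y)$ is the Brier loss $\|p-y\|^2$ or the log loss $-\sum_k y(k)\ln p(k)$. Norms are Euclidean unless marked. Constants in $O(\cdot)$ depend only on $K$, and $\tO(\cdot)$ also hides powers of $\log T$.

\begin{definition}
The \emph{cumulative loss} is $L_T=\sum_t\ell(p_t,y_t)$. The \emph{refinement score} of forecaster $n$ and the \emph{calibration error} on a set $S$ of rounds are
\[
R_T^{(n)}=\sum_{q\in Q^{(n)}}\min_{g\in\Delta_K}\sum_{t:\,q^{(n)}_t=q}\ell(g,y_t),\qquad
\Cal(S)=\sum_p\max_{g\in\Delta_K}\sum_{t\in S:\,p_t=p}\big(\ell(p,y_t)-\ell(g,y_t)\big).
\]
Let $K_T=\Cal([T])$. An algorithm has \emph{multi-calibeating rate} $\alpha$ if $\E L_T\le\min_nR_T^{(n)}+\alpha$ on every input, and \emph{calibration rate} $\beta$ if $\E K_T\le\beta$ on every input. We write $\beta^*(T)$ for the infimum of the calibration rates of all algorithms for horizon $T$.
\end{definition}

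For the Brier loss, if $p_t=p$ throughout $S$, then $\Cal(S)=\|\sum_{t\in S}(y_t-p)\|^2/|S|$. For either loss, disjoint sets $S,S'$, and any $z\in\Delta_K$, the definition gives
\begin{equation}\label{eq:basic}
\Cal(S\cup S')\le\Cal(S)+\Cal(S'),\qquad
\sum_{t\in S}\ell(p_t,y_t)\le\sum_{t\in S}\ell(z,y_t)+\Cal(S).
\end{equation}

\section{Multi-Calibeating $+$ Calibration $=$ Calibration}\label{sec:reduction}

This section proves our main result.

\begin{theorem}\label{thm:reduction}
Let $\ell$ be the Brier or log loss, and let $\mathsf C$ be any algorithm with calibration rate $\beta$ for horizon $\lceil T/m\rceil$. Using $\mathsf C$ as a black box, Algorithm~\ref{alg} has multi-calibeating rate $2\ln N+O(m\log T)$ and calibration rate $O\big(m(\beta+\log T)\log^2T\big)$.
\end{theorem}

The guarantee of $\mathsf C$ is needed at one horizon only. This is due to the next lemma, which extends the early-stopping argument of \cite{QV21}. Proofs omitted from this section are in Appendix~\ref{app:reduction}.

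\begin{lemma}\label{lem:prefix}
If an algorithm has calibration rate $\beta$ for some horizon, then its expected calibration error on any shorter sequence is at most $K\beta$.
\end{lemma}

In particular $\beta^*(\lceil T/m\rceil)\le K\beta^*(T)$, which gives the following.

\begin{corollary}\label{cor:minimax}
For the Brier and log losses, there is an algorithm with multi-calibeating rate $O(\log N+m\log T)$ and calibration rate $O(m(1+\beta^*(T))\log^3T)$.
\end{corollary}

No algorithm has calibration rate below $\beta^*(T)$, so the exponent is optimal when $m=T^{o(1)}$.

\subsection{Algorithm}

The algorithm draws a surrogate $\mu_t$ for the distribution of $y_t$ and clusters the surrogates online. Inside a cluster, it either predicts a fixed point or runs a calibration algorithm.

\paragraph{Grid and geometry.}
Let $\G\subset\Delta_K$ consist of the points whose coordinates are positive multiples of $1/(KT+K)$. Then $\ln|\G|=O(\log T)$. Let $\Phi(p)=p$ for the Brier loss and $\Phi(p)=(\sqrt{p(k)})_{k\in[K]}$ for the log loss. A \emph{cube} is a half-open dyadic subcube of $[0,1)^K$ that meets $\Phi(\G)$. Put $B=4K^2$.

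\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item[(a)] For each $\nu\in\Delta_K$ there is $\mu\in\G$ with $\nu\le(1+1/T)\mu$ coordinatewise and $\ell(\mu,y)\le\ell(\nu,y)+4/T$ for all $y$.
\item[(b)] For all $\mu,g\in\G$,
\[
\E_{y\sim\mu}\exp\Big(\tfrac12\big[\ell(\mu,y)-\ell(g,y)+\tfrac12\|\Phi(g)-\Phi(\mu)\|^2\big]\Big)\le1.
\]
\item[(c)] Each cube $C$ of side $w$ has a \emph{representative} $z_C\in\Delta_K$ such that, for all $\mu\in\G$ with $\Phi(\mu)\in C$,
\[
\E_{y\sim\mu}\exp\Big(\tfrac12\big[\ell(z_C,y)-\ell(\mu,y)-Bw^2\big]\Big)\le1.
\]
\item[(d)] There are at most $Kw^{-d}$ cubes of side $w$.
\end{enumerate}
\end{lemma}

\paragraph{Online partition.}
Set
\[
h=\lceil\log_4T\rceil,\qquad r=\Big\lceil\sqrt{8(2^KB+1)}\Big\rceil,\qquad M=2(2r+1)^K(h+1)\,m=O(m\log T).
\]
Time is divided into epochs $j=0,1,\dots$, and all cubes are empty when an epoch starts. In epoch $j$, a cube of side $w$ is \emph{full} once it has received $2^j/w^2$ rounds. Round $t$ goes to the largest cube that contains $\Phi(\mu_t)$ and is not full. This cube has side at least $2^{-h}$, because $4^h\ge T$. Write $w_t$ for its side and $z_t$ for its representative. The epoch is \emph{completed} when $M$ cubes are full.

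A \emph{cell} is a nonempty set of all rounds sent to one cube in one epoch. Part (b) of the next lemma is the source of the learner's lead.

\begin{lemma}\label{lem:partition}
Suppose that $F$ cubes become full in epoch $j$.
\begin{enumerate}
\item[(a)] The epoch has at most $\min\{1+2^KF,\,2^KM\}$ cells, and $\sum_{t\in S}w_t^2\le2^j$ for each of its cells $S$.
\item[(b)] For any sequence $g_t\in\G$ with at most $m$ distinct values,
\[
\sum_{t\text{ in epoch }j}\|\Phi(g_t)-\Phi(\mu_t)\|^2\ge r^22^j(F-M/2).
\]
\item[(c)] $F=O\big((T/2^j)^{d/(d+2)}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A cube other than the root is used only after its parent is full. At most $\min\{F,M-1\}$ cubes are full at the start of any round. The second claim is the capacity rule.

(b) Call a cube of side $w$ \emph{near} if, for some value $g$ of the sequence, it is at most $r$ steps in every coordinate from the cube of side $w$ containing $\Phi(g)$. There are $h+1$ possible sides, so at most $(2r+1)^K(h+1)m=M/2$ cubes are near. Any other full cube is at distance at least $rw$ from every $\Phi(g_t)$. Its rounds contribute at least $(2^j/w^2)(rw)^2=r^22^j$.

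(c) If $T<2^j$ then $F=0$. Otherwise, by Lemma~\ref{lem:geometry}(d), at most $\min\{Kw^{-d},Tw^2/2^j\}$ cubes of side $w$ are full. Sum over dyadic $w$, splitting at $w=(2^j/T)^{1/(d+2)}$.
\end{proof}

\paragraph{Plain and delegated cells.}
The algorithm has a threshold $\theta\ge1$. An epoch with $2^j\le\theta$ is \emph{plain}, and there the algorithm predicts $z_t$. Later epochs are \emph{delegated}: each cell is served by its own \emph{local calibrator}. We use the same two words for the cells and rounds of these epochs.

In Section~\ref{sec:explicit}, the local calibrators sort their rounds into \emph{bins}, and the bin of round $t$ is a deterministic function of $\mu_{1:t}$. In the present section no bins are used.

\paragraph{Surrogate probabilities.}
A \emph{test} specifies in each round a function $Z_t(\mu,y)$ with $\E_{y\sim\mu}e^{Z_t(\mu,y)}\le1$ for all $\mu\in\G$. The function may depend on $\mu_{1:t-1}$, $y_{1:t-1}$ and the forecasts seen so far.

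\begin{lemma}\label{lem:defensive}
Take finitely many tests $Z^i$ with weights $\omega_i\ge0$ summing to one, and let
$W_t=\sum_i\omega_i\exp\big(\sum_{s\le t}Z^i_s(\mu_s,y_s)\big)$.
One can draw $\mu_t\in\G$ online, before seeing $y_t$, so that $\E W_T\le e$.
\end{lemma}

\begin{proof}
Let $A(\mu,y)\ge0$ be the value that $W_t$ would take if $(\mu_t,y_t)=(\mu,y)$. For any $\nu\in\Delta_K$, the point $\mu$ of Lemma~\ref{lem:geometry}(a) satisfies
\[
\E_{y\sim\nu}A(\mu,y)\le(1+1/T)\,\E_{y\sim\mu}A(\mu,y)\le(1+1/T)W_{t-1}.
\]
By the minimax theorem, some distribution over $\mu\in\G$ has $\E_\mu A(\mu,y)\le(1+1/T)W_{t-1}$ for every $y$. Draw $\mu_t$ from it.
\end{proof}

Let $\Lambda=\ln(1+W_T)$. Then $\E\Lambda\le2$, and $\Lambda\le\ln(4/\delta)$ with probability at least $1-\delta$.

\begin{lemma}\label{lem:tests}
The tests can be chosen so that the following hold on every run.
\begin{enumerate}
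\item[(a)] For each $n\in[N]$ there is a sequence $g_t\in\G$ with at most $|Q^{(n)}|$ values such that
\[
\sum_t\ell(z_t,y_t)\le R^{(n)}_T+2\ln N+O(|Q^{(n)}|\log T+\Lambda)+B\sum_tw_t^2-\frac12\sum_t\|\Phi(g_t)-\Phi(\mu_t)\|^2.
\]
\item[(b)] If the set $P$ of plain rounds consists of $c$ cells, then $\Cal(P)\le B\sum_{t\in P}w_t^2+O(c\log T+\Lambda)$.
\item[(c)] If $b$ bins are used, then $\sum_{\text{bins }S}\|\sum_{t\in S}(y_t-\mu_t)\|^2/|S|\le O((b+1)\log T)+\Lambda$.
\end{enumerate}
The tests do not depend on the random bits of the local calibrators.
\end{lemma}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Multi-Calibeating from Calibration}\label{alg}
\KwIn{Threshold $\theta\ge1$ and a local calibrator.}
Set $j\gets0$ and make all cubes empty.\;
\For{$t=1$ \KwTo $T$}{
\tcp{prediction}
Read the forecasts and draw $\mu_t$ by Lemma~\ref{lem:defensive}, with the tests of Lemma~\ref{lem:tests}.\;
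Send round $t$ to the largest cube $C\ni\Phi(\mu_t)$ that is not full.\;
\lIf{$2^j\le\theta$}{predict $z_C$}
\lElse{follow the local calibrator for $(j,C)$}
\tcp{update}
Read $y_t$, and update the tests and the local calibrator that was used, if any.\;
\lIf{$M$ cubes are full}{set $j\gets j+1$ and empty all cubes}
}
\end{algorithm}

\subsection{Analysis: Proof of Theorem~\ref{thm:reduction}}

Let $J$ be the epoch of round $T$. A completed epoch $j$ has at least $2^j$ rounds, so $J\le1+\log_2T$. Let $D$ be the sum of $\Cal(S)$ over the delegated cells $S$. The next lemma says that the local calibrators of epoch $j$ may make a total error of $2^jM$ at no cost in calibeating.

\begin{lemma}\label{lem:master}
On every run of Algorithm~\ref{alg},
\begin{align}
L_T&\le\min_nR_T^{(n)}+2\ln N+O(m\log T+\Lambda)+D-M\sum_{j=1}^J2^j,\label{eq:loss}\\
K_T&\le D+O(M\theta+M\log^2T+\Lambda).\label{eq:cal}
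\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $L_T\le\sum_t\ell(z_t,y_t)+D$. Apply Lemma~\ref{lem:tests}(a). Epochs $0,\dots,J-1$ have $F=M$, so Lemma~\ref{lem:partition}(a,b) gives
\[
B\sum_tw_t^2-\frac12\sum_t\|\Phi(g_t)-\Phi(\mu_t)\|^2
\le2^KBM\sum_{j=0}^J2^j-\frac{r^2M}{8}\sum_{j=1}^J2^j
\le2^KBM-M\sum_{j=1}^J2^j.
\]
This proves \eqref{eq:loss}. There are at most $2^KM(J+1)$ plain cells, and $\sum_{t\in P}w_t^2\le2^{K+1}M\theta$. Since $K_T\le\Cal(P)+D$, Lemma~\ref{lem:tests}(b) gives \eqref{eq:cal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Take $\theta=1+2^{K+1}K\beta$. The local calibrator cuts its cell into consecutive blocks of $\lceil T/m\rceil$ rounds, the last possibly shorter. It runs an independent copy of $\mathsf C$ on each block. An epoch has at most $2^KM+m\le2^{K+1}M$ blocks.

Condition on $\mu_{1:T}$, which is independent of the random bits of these copies. This fixes $J$ and all blocks, so each copy faces a fixed sequence. By \eqref{eq:basic} and Lemma~\ref{lem:prefix}, each delegated epoch contributes at most $2^{K+1}MK\beta\le M\theta$ to $D$ in conditional expectation. Delegated epochs have $2^j>\theta$, so
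\[
\E[D\mid\mu_{1:T}]\le M\sum_{j=1}^J\min\{2^j,\theta\}.
\]
Bound the minimum by $2^j$ in \eqref{eq:loss} and by $\theta$ in \eqref{eq:cal}, and use $\E\Lambda\le2$.
\end{proof}

Without any local calibrator, the same lemmas already reach the discretization exponent. This gives an explicit rate for the log loss with any number of outcomes.

\begin{proposition}
For the Brier and log losses, the variant of Algorithm~\ref{alg} that stays in epoch $0$ has multi-calibeating rate $2\ln N+O(m\log T)$ and calibration rate $O(T^{\frac{K-1}{K+1}}\log T)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:partition} still holds, except for the bound $2^KM$ in (a). The last two terms in Lemma~\ref{lem:tests}(a) sum to at most $B(1+2^KF)-\frac{r^2}2(F-M/2)\le B+r^2M/4$. There are $O(T^{d/(d+2)})$ cells, so Lemma~\ref{lem:tests}(b) bounds $K_T$.
\end{proof}

\begin{remark}\label{rem:m}
If $m$ is unknown, start with $m=1$. Whenever a forecaster exceeds $m$ values, replace $m$ by $\min\{2m,T\}$ and restart the partition from epoch $0$, keeping the tests running. Lemma~\ref{lem:tests} is unaffected, and the rest of the analysis applies to each stage. The multi-calibeating rate becomes $2\ln N+O(\max_n|Q^{(n)}|\log T)$, and the calibration bounds of the stages add up.
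\end{remark}

\section{Below the Discretization Exponent}\label{sec:explicit}

From now on $\ell$ is the Brier loss. Let
\[
\gamma=\frac{d-1/31}{d+2-1/31}=\frac{31K-32}{31K+30}<\frac{K-1}{K+1},\qquad
\kappa=1-\gamma\,\frac{d+2}{d}=\frac{2}{(K-1)(31K+30)}.
\]

\begin{theorem}\label{thm:explicit}
For the Brier loss, there is an instance of Algorithm~\ref{alg} with multi-calibeating rate $2\ln N+O(m\log T)$ and calibration rate $\tO\big(\min\{m^\kappa T^\gamma,\,T^{\frac{K-1}{K+1}}\}\big)$. After adding $O(\log(1/\delta))$, both bounds also hold with probability at least $1-\delta$.
\end{theorem}

\begin{corollary}\label{cor:binary}
With binary outcomes, multi-calibeating rate $O(\log N+m\log T)$ is attainable together with calibration rate $\tO(\min\{m^{1/46}T^{15/46},T^{1/3}\})$.
\end{corollary}

\subsection{Algorithm}

The local calibrator sees $\mu_t$, puts round $t$ into a bin, and predicts that bin's fixed label. If a bin has label $p$ and holds the points $(x_t)_{t\in S}$, its \emph{bias} is $\sum_{t\in S}(x_t-p)$ and its \emph{cost} is $\|\text{bias}\|^2/|S|$. Only nonempty bins are counted. The three lemmas below are proved in Appendix~\ref{app:explicit}.

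\paragraph{Choosing a rounding direction.}
Consider points $x_1,\dots,x_s\in[0,1)$. Let $I_i(t)$ be the half-open dyadic interval of length $2^{-i}$ that contains $x_t$. Rounding $x_t$ to the left end of $I_i(t)$ creates a positive bias, which later points to the left of $I_i(t)$ can cancel. Call $t$ a \emph{left survivor at level $i$} if there is no such later point. Right survivors are defined symmetrically.

Let $\tau_i(t)$ be the largest $\tau\le t$ such that $x_{t-\tau+1},\dots,x_t$ all lie in $I_i(t)$. Thus $\tau_0(t)=t$. For $i\ge1$, let $\eta_i(t)$ count how many of the last $\tau_{i-1}(t)$ points, ending with $x_t$, lie in $I_i(t)$. Define weights by $\phi_0^\sL(t)=\phi_0^\sR(t)=1$ and, omitting the argument $t$,
\[
\Big(\frac{\phi_i^\sL}{\phi_{i-1}^\sL},\ \frac{\phi_i^\sR}{\phi_{i-1}^\sR}\Big)=
\begin{cases}
\big((\tau_{i-1}/\eta_i)^{1/6},\ (\eta_i/\tau_i)^{1/6}\big)&\text{if $I_i$ is the left half of $I_{i-1}$,}\\[2pt]
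\big((\eta_i/\tau_i)^{1/6},\ (\tau_{i-1}/\eta_i)^{1/6}\big)&\text{otherwise.}
\end{cases}
\]
The weights depend only on $x_{1:t}$, and their product telescopes:
\begin{equation}\label{eq:product}
\phi_i^\sL(t)\,\phi_i^\sR(t)=\big(t/\tau_i(t)\big)^{1/6}.
\end{equation}
The next lemma says that survivors have little total weight. We will therefore round toward the side with the larger weight.

\begin{lemma}\label{lem:weights}
Let $\rho=2^{1/60}$. For every level $i$ and all $c_1\ge\dots\ge c_s\ge0$,
\[
\sum_{t\text{ left survivor at level }i}c_t\,\phi_i^\sL(t)\le\rho^i\sum_{t=1}^sc_t.
\]
The same holds for right survivors and $\phi_i^\sR$.
\end{lemma}

\paragraph{Binning on an interval.}
Fix a bound $n$ on the number of points and a resolution $H=2^k$. Each dyadic interval $I$ has a \emph{left bin} labeled by its left endpoint and a \emph{right bin} labeled by its right endpoint. A new point $x$ is handled as follows.
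\begin{enumerate}
\item If some left bin has positive bias and label $>x$, or some right bin has negative bias and label $\le x$, put $x$ in the oldest such bin.
\item Otherwise call $x$ \emph{fresh}, and compute $\tau_i,\phi_i^\sL,\phi_i^\sR$ on the subsequence of fresh points. Take the least $i\ge k$ with $\tau_i\le n2^i/H^2$. Put $x$ in the left bin of $I_i$ if $\phi_i^\sL\ge\phi_i^\sR$, and in its right bin otherwise.
\end{enumerate}

\begin{lemma}\label{lem:interval}
On any sequence of at most $n$ points of $[0,1)$, this rule uses at most $10H$ bins, of total cost $O(H+nH^{-31/15})$.
\end{lemma}

Rounding to a uniform grid would cost $O(nH^{-2})$. We apply the better rule to one coordinate and a uniform grid to the others.

\begin{lemma}\label{lem:cell}
Let $f\ge1$ and let $C$ be a cube of side $w$. A deterministic online rule sorts any sequence of at most $f/w^2$ points of $\G\cap C$ into $O(f^\gamma)$ bins with labels in $\Delta_K$ and total cost $O(f^\gamma)$.
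\end{lemma}

In epoch $j$, the local calibrator is this rule with $f=2^j$, applied to the surrogates of its cell.

\subsection{Analysis: Proof of Theorem~\ref{thm:explicit}}

A bin $S$ with label $p$ satisfies
\[
\Cal(S)\le\frac2{|S|}\Big\|\sum_{t\in S}(\mu_t-p)\Big\|^2+\frac2{|S|}\Big\|\sum_{t\in S}(y_t-\mu_t)\Big\|^2.
\]
Sum over bins, using Lemmas~\ref{lem:partition}(a), \ref{lem:tests}(c) and~\ref{lem:cell}. For a constant $A\ge2$ that depends only on $K$,
\begin{equation}\label{eq:D}
D\le AM\ln T\sum_{j\le J:\ 2^j>\theta}2^{\gamma j}+O(\log T+\Lambda).
\end{equation}
Take $\theta=(A\ln T)^{1/(1-\gamma)}$.

\paragraph{Multi-calibeating.}
If $2^j>\theta$, then $2^{\gamma j}A\ln T\le2^j$. So \eqref{eq:loss} and \eqref{eq:D} give
\[
L_T\le\min_nR_T^{(n)}+2\ln N+O(m\log T+\Lambda).
\]

\paragraph{Calibration.}
Let $\bar m=\min\{m,T^{d/(d+2)}\}$. The claimed rate is $\tO(\bar m^\kappa T^\gamma)$, and
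\[
\bar m^\kappa T^\gamma=\bar m\,\big(T/\bar m^{(d+2)/d}\big)^\gamma\ge\bar m.
\]
If $J=0$, all rounds are plain, and there are $\tO(\bar m)$ cells by Lemma~\ref{lem:partition}(a,c). Lemma~\ref{lem:tests}(b) then gives $K_T\le\tO(\bar m)+O(\Lambda)$.

If $J\ge1$, apply Lemma~\ref{lem:partition}(c) to the completed epoch $J-1$. It gives $2^J=O(T/M^{(d+2)/d})$. In particular $M=O(T^{d/(d+2)})$, so $M=\tO(\bar m)$. By \eqref{eq:cal} and \eqref{eq:D},
\[
K_T\le\tO(M2^{\gamma J})+O(\Lambda)\le\tO(M^\kappa T^\gamma)+O(\Lambda)\le\tO(\bar m^\kappa T^\gamma)+O(\Lambda).
\]
The expectation and tail bounds on $\Lambda$ finish the proof.\qed

\section{The Number of Forecast Values Matters}\label{sec:lower}

Both of our main calibration bounds grow with $m$. Some growth is necessary.

\begin{theorem}\label{thm:lower}
For the Brier loss there is $c>0$, depending only on $K$, with the following property. If $m\le\alpha\le c\sqrt{Tm^{1-2/d}}$, then every algorithm with calibeating rate $\alpha$ against one forecaster with $m$ values has calibration rate at least $cm$.
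\end{theorem}

For $\alpha=\Theta(m\log T)$ and large $T$, this covers all $m\le T^{d/(d+2)}/\log^2T$. At the top of that range it matches Theorem~\ref{thm:explicit} up to logarithmic factors.

\begin{proof}
Write $\bar p$ for the first coordinate of $p$. Choose a set $Q\subset\Delta_K$ of $m$ points with $\bar q\in[\frac14,\frac34]$ and pairwise distances at least $\sigma=\Omega(m^{-1/d})$. Let $q_t$ cycle through $Q$, and draw $y_t\sim q_t$ independently. The refinement score is at most $\sum_t\ell(q_t,y_t)$, so
\[
\E\sum_t\|p_t-q_t\|^2=\E\sum_t\big(\ell(p_t,y_t)-\ell(q_t,y_t)\big)\le\alpha.
\]
Let $\pi(p)$ be a point of $Q$ nearest to $p$. Call round $t$ \emph{stray} if $\pi(p_t)\ne q_t$, which implies $\|p_t-q_t\|\ge\sigma/2$. In expectation there are at most $4\alpha/\sigma^2$ stray rounds, and they contribute at most $2\alpha/\sigma$ to $V=\E\sum_t|\bar q_t-\bar p_t|$. By Cauchy--Schwarz,
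\[
\Gamma:=\E\sum_p\Big|\sum_{t:\,p_t=p}(\bar y_t-\bar p)\Big|\le\sqrt{T\,\E K_T}.
\]

We bound $\Gamma$ from below in two ways. First, let $\xi(p)$ be the sign of $\overline{\pi(p)}-\bar p$. Then
\[
\Gamma\ge\E\sum_t\xi(p_t)(\bar y_t-\bar p_t)=\E\sum_t\xi(p_t)(\bar q_t-\bar p_t)\ge V-4\alpha/\sigma.
\]
Second, for $q\in Q$ let
\[
Y_q=\sum_{t:\,q_t=q}(\bar y_t-\bar q),\qquad
X_q=\sum_t\big(\mathbf 1\{\pi(p_t)=q\}-\mathbf 1\{q_t=q\}\big)(\bar y_t-\bar q_t).
\]
Grouping the predictions by $\pi(p)$ gives $\Gamma\ge\sum_q\E|Y_q+X_q|-V$. Each $Y_q$ is a centered binomial with at least $\lfloor T/m\rfloor$ trials and parameter in $[\frac14,\frac34]$. Hence $\sum_q\E|Y_q|\ge c_0\sqrt{mT}$ for an absolute constant $c_0>0$. Each $X_q$ is a sum of martingale differences. Only stray rounds contribute, each to two of these sums, so $\sum_q\E X_q^2\le2\alpha/\sigma^2$. It follows that $\sum_q\E|X_q|\le\sqrt{2m\alpha}/\sigma\le2\alpha/\sigma$.

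Adding the two bounds gives $2\Gamma\ge c_0\sqrt{mT}-6\alpha/\sigma$. For small $c$ this is at least $\frac{c_0}2\sqrt{mT}$. So $\E K_T\ge c_0^2m/16$, and some fixed outcome sequence has at least this expected error.
\end{proof}

\section{Conclusion}

For the Brier and log losses, calibeating forecasters with $T^{o(1)}$ values at the optimal rate costs nothing in the calibration exponent. For the Brier loss, the cost becomes polynomial by the time $m$ reaches $T^{d/(d+2)}$, where our bounds are tight. Between these two regimes the upper and lower bounds do not match. The proof of Theorem~\ref{thm:explicit} suggests that the answer there may be about $m\,\beta^*(T/m^{(d+2)/d})$, but we have not proved this. It would also be useful to have a reduction whose constants are polynomial in $K$.

\appendix

\section{Omitted Proofs in Section~\ref{sec:reduction}}\label{app:reduction}

\subsection{Proof of Lemma~\ref{lem:prefix}}

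Fix $y_{1:s}$. For each $k\in[K]$, extend it to the full horizon by repeating $e_k$. Run the algorithm on all $K$ extensions with the same random bits, so that the first $s$ predictions agree.

Take a value $p$ predicted in these rounds, and let $g$ attain the maximum in its term of $\Cal([s])$. This term is nonnegative, so some outcome $e_k$ occurring in it has $\ell(p,e_k)\ge\ell(g,e_k)$. Using the same $g$ shows that the term of $p$ in the $k$-th extension is at least as large. Hence $\Cal([s])$ is at most the sum of the final calibration errors of the $K$ extensions. Take expectations.\qed

\subsection{Proof of Lemma~\ref{lem:geometry}}

(a) The positive integers $\lfloor KT\nu(k)\rfloor+1$ sum to at most $KT+K$. Increase one of them until the sum equals $KT+K$, and normalize to get $\mu$. Then $\nu\le(1+1/T)\mu$, which also gives the claim for the log loss. For the Brier loss, $\|\mu-\nu\|_1=2\sum_k(\nu(k)-\mu(k))_+\le2/T$. Thus $\ell(\mu,y)-\ell(\nu,y)=\langle\mu-\nu,\mu+\nu-2y\rangle\le4/T$.

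(b) For $v\in\mathbb R^K$, the values of $\langle v,y\rangle$ lie in an interval of length $\sqrt2\|v\|$. By Hoeffding's lemma,
\begin{equation}\label{eq:hoeffding}
\E_{y\sim\mu}\exp\big(\langle v,y-\mu\rangle-\|v\|^2/4\big)\le1.
\end{equation}
For the Brier loss, $\ell(\mu+v,y)-\ell(\mu,y)=\|v\|^2-2\langle v,y-\mu\rangle$, so the claim is \eqref{eq:hoeffding} with $v=g-\mu$. For the log loss, put $a=\|\Phi(g)-\Phi(\mu)\|^2$. The expectation equals $e^{a/4}\sum_k\sqrt{\mu(k)g(k)}=e^{a/4}(1-a/2)\le1$.

(c) For each $k$, choose among the grid points mapped into $C$ one with the largest $k$-th coordinate. Let $z=z_C$ be the average of these $K$ points. The set $\{p\in\Delta_K:\Phi(p)\in C\}$ is convex, so $\Phi(z)\in C$. Also $\mu\le Kz$ coordinatewise. For the Brier loss, \eqref{eq:hoeffding} gives
\[
\E_{y\sim\mu}\,e^{(\ell(z,y)-\ell(\mu,y))/2}\le e^{3\|z-\mu\|^2/4}\le e^{3Kw^2/4}\le e^{Bw^2/2}.
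\]
For the log loss, Jensen's inequality bounds the same expectation by $\sqrt{1+\chi}\le e^{\chi/2}$, where
\[
\chi=\sum_k\frac{(\mu(k)-z(k))^2}{z(k)}\le\sum_kw^2\,\frac{\big(\sqrt{\mu(k)}+\sqrt{z(k)}\big)^2}{z(k)}\le Kw^2(\sqrt K+1)^2\le Bw^2.
\]

(d) Two distinct cubes cannot differ by a multiple of $(w,\dots,w)$, because one probability vector would then exceed another in every coordinate. The dyadic grid of side $w$ has at most $Kw^{-d}$ diagonals in this direction.\qed

\subsection{Proof of Lemma~\ref{lem:tests}}

We use four families of tests. Each has total weight $1/4$, spread uniformly. Cells, bins and the values of each forecaster are numbered in order of first appearance. In the definition of $Z_t(\mu,y)$, the cell, its side $w$, its representative $z$ and the bin are those that round $t$ would get if $\mu_t=\mu$. Let $\mathcal V=(\frac1T\mathbb Z\cap[-2,2])^K$.
\begin{enumerate}
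\item For $n\in[N]$ and $(g^1,\dots,g^T)\in\G^T$: if $q_t^{(n)}$ is the $i$-th value of forecaster $n$, let
\[
Z_t=\tfrac12\big[\ell(\mu,y)-\ell(g^i,y)+\tfrac12\|\Phi(g^i)-\Phi(\mu)\|^2\big].
\]
\item The single test $Z_t=\frac12[\ell(z,y)-\ell(\mu,y)-Bw^2]$.
\item For $(g^1,\dots,g^T)\in\G^T$: let $Z_t=\frac14[\ell(z,y)-\ell(g^i,y)-Bw^2]$ in the $i$-th plain cell, and $Z_t=0$ in delegated cells.
\item For $(v^1,\dots,v^T)\in\mathcal V^T$: let $Z_t=\langle v^i,y-\mu\rangle-\|v^i\|^2/4$ in the $i$-th bin, and $Z_t=0$ if the round has no bin.
\end{enumerate}
Families 1 and 2 are tests by Lemma~\ref{lem:geometry}(b,c). A function in family 3 is zero or at most the average of the two exponents in that lemma, so it is a test by convexity. Family 4 consists of tests by \eqref{eq:hoeffding}.

Suppose that tests of total weight $\omega$ share the same realized value of $\sum_tZ_t(\mu_t,y_t)$. By the definition of $\Lambda$, that value is at most $\ln(1/\omega)+\Lambda$. We apply this after fixing only those entries $g^i$ or $v^i$ that are used on the run.

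(a) For each value of forecaster $n$, round the minimizer in $R_T^{(n)}$ by Lemma~\ref{lem:geometry}(a). This defines $g_t$ with $\sum_t\ell(g_t,y_t)\le R_T^{(n)}+4$. Family 1 with $1/\omega=4N|\G|^{|Q^{(n)}|}$ gives
\[
\sum_t\ell(\mu_t,y_t)\le R^{(n)}_T+4+2\ln(4N)+2|Q^{(n)}|\ln|\G|+2\Lambda-\frac12\sum_t\|\Phi(g_t)-\Phi(\mu_t)\|^2.
\]
Family 2 gives $\sum_t\ell(z_t,y_t)\le\sum_t\ell(\mu_t,y_t)+B\sum_tw_t^2+2\ln4+2\Lambda$. Add the two inequalities.

(b) Round the best constant prediction of each plain cell by Lemma~\ref{lem:geometry}(a). Family 3 with $1/\omega=4|\G|^c$, together with \eqref{eq:basic}, gives
\[
\Cal(P)\le4+B\sum_{t\in P}w_t^2+4(\ln4+c\ln|\G|+\Lambda).
\]

(c) For a bin $S$ let $u=\sum_{t\in S}(y_t-\mu_t)$. With the vector $v$, the rounds of $S$ contribute
\[
\langle v,u\rangle-\frac{|S|}4\|v\|^2=\frac{\|u\|^2}{|S|}-\frac{|S|}4\Big\|v-\frac{2u}{|S|}\Big\|^2.
\]
For the point $v\in\mathcal V$ nearest to $2u/|S|$, the subtracted term is at most $K$. Apply family 4 with $1/\omega=4|\mathcal V|^b$.\qed

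\medskip
The sums over $\G^T$ and $\mathcal V^T$ that define $W_t$ factor over the index $i$. For fixed $K$, the matrix game in Lemma~\ref{lem:defensive} can therefore be written down with $\mathrm{poly}(T,N)$ real operations.

\section{Omitted Proofs in Section~\ref{sec:explicit}}\label{app:explicit}

\subsection{Proof of Lemma~\ref{lem:weights}}

We first show that for all integers $u,b\ge0$,
\begin{equation}\label{eq:scalar}
\sum_{l=1}^u(1+b/l)^{1/6}\le\rho\,(u+b/2).
\end{equation}
The summands decrease in $l$, so the left side is at most $\rho u+b\int_0^\infty((1+1/x)^{1/6}-\rho)_+\,dx$. Put $a=\rho^{-6}=2^{-1/10}<14/15$. Integrating over level sets, the integral equals
\[
\int_\rho^\infty\frac{dv}{v^6-1}=\rho\sum_{l\ge1}\frac{a^l}{6l-1}.
\]
We have $\frac1{6l-1}=\frac1{6l}+\frac1{6l(6l-1)}$, and $6l(6l-1)\ge33l^2$ for $l\ge2$. Hence
\[
\sum_{l\ge1}\frac{a^l}{6l-1}\le\frac{\ln15}6+\frac a{30}+\frac{a^2}{33}\Big(\frac{\pi^2}6-1\Big)<0.4514+0.0312+0.0171<\frac12,
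\]
which proves \eqref{eq:scalar}.

By symmetry we treat only left survivors. We use induction on $i$, for all sequences at once. The case $i=0$ is trivial. For the step it suffices to take all $c_t=1$. Indeed, a nonincreasing nonnegative sequence is a nonnegative combination of indicators of prefixes, and a survivor remains a survivor, with the same weight, in every prefix that contains it.

Split the sequence into maximal runs of consecutive points in the same half of $[0,1)$. For $t$ in a run, $\tau_1(t)$ is its position in that run. So $\phi_i^\sL(t)/\phi_1^\sL(t)$ is its level-$(i-1)$ weight when the run is rescaled to $[0,1)$ and viewed as a sequence of its own. A survivor of the whole sequence is also a survivor of its run.

Let $u$ be the number of points in the left half. Let $b$ be the number of points in the right half that precede some point in the left half. None of these $b$ points is a left survivor. The remaining $u'=s-u-b$ points, if any, form a final run in the right half. The first-level weights are bounded as follows.
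\begin{itemize}
\item The $l$-th point in the left half has $\eta_1=l$ and $\tau_0\le l+b$. So $\phi_1^\sL\le(1+b/l)^{1/6}$.
\item The $l$-th of the last $u'$ points has $\tau_1=l$ and $\eta_1=l+b$. So $\phi_1^\sL=(1+b/l)^{1/6}$.
\end{itemize}
These bounds are nonincreasing along each run. Use them as coefficients in the induction hypothesis, run by run. By \eqref{eq:scalar}, the total weight of the left survivors is at most
\[
\rho^{i-1}\Big(\sum_{l=1}^u(1+b/l)^{1/6}+\sum_{l=1}^{u'}(1+b/l)^{1/6}\Big)\le\rho^i(u+u'+b)=\rho^is.
\]
This completes the induction.\qed

\subsection{Proof of Lemma~\ref{lem:interval}}

\paragraph{Number of bins.}
The level in step 2 exists and is at most $2k$, since $\tau_{2k}\le n$. Only step 2 opens bins. Level $k$ has $2H$ bins. For $i\ge k$, a bin of level $i+1$ is opened only if its parent interval contains more than $n2^i/H^2$ fresh points. There are at most $H^2/2^i$ such parents, and each accounts for four bins. The total is at most $2H+\sum_{i\ge k}4H^2/2^i=10H$.

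\paragraph{Cost of one bin.}
Consider the left bin of an interval $I$ of level $i$. A fresh point raises its bias by an amount in $[0,2^{-i})$. Step 1 lowers the bias by at most $1$, and only when it is positive. So the bias is always at least $-1$.

When a fresh point arrives to the left of $I$, the bias is at most $0$, since otherwise step 1 would have applied. So the final bias is at most $2^{-i}a$, where $a$ counts the fresh points in this bin that are left survivors at level $i$ of the fresh subsequence. The bin holds at least $\max\{a,1\}$ points, so its cost is at most $1+4^{-i}a$. Right bins are symmetric.

\paragraph{Total cost.}
Index the fresh points by $t=1,2,\dots$, and let $\lambda_i=n2^i/H^2$. By \eqref{eq:product}, a fresh point placed in a left bin of level $i$ has $\phi_i^\sL(t)\ge(t/\lambda_i)^{1/12}$. Apply Lemma~\ref{lem:weights} with $c_t=(\lambda_i/t)^{1/12}$. The number of left survivors among these points is at most
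\[
\rho^i\sum_{t=1}^n(\lambda_i/t)^{1/12}\le\tfrac{12}{11}\,\rho^i\lambda_i^{1/12}n^{11/12}=\tfrac{12}{11}\,n\,2^{i/10}H^{-1/6}.
\]
The same bound holds on the right. The total cost is therefore at most
\[
10H+\tfrac{24}{11}\,nH^{-1/6}\sum_{i\ge k}2^{-19i/10}=O(H+nH^{-31/15}),
\]
as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:cell}}

Let $u=f^{1/(d+2-1/31)}\ge1$, so that $u^{d-1/31}=f/u^2=f^\gamma$. Let $H$ be the least power of two with $H\ge u^{30/31}$. Cut $C$ into $U=\lceil u\rceil^{d-1}$ tubes by dividing each of the coordinates $2,\dots,K-1$ into $\lceil u\rceil$ equal parts. For $K=2$ there is one tube.

Consider a tube with lower corner $(a_1,\dots,a_K)$. Grid points have a positive last coordinate. So the first coordinate of a grid point in this tube lies in
\[
\big[a_1,\ \min\{a_1+w,\ 1-a_2-\dots-a_{K-1}\}\big).
\]
Cut the points that arrive in the tube into consecutive blocks of $n=\lceil f/(w^2U)\rceil$. There are at most $2U$ blocks over all tubes. On each block, apply Lemma~\ref{lem:interval} to the first coordinates, with the interval above rescaled to $[0,1)$. A bin whose scalar label is $\lambda$ in the original scale gets the label
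\[
(\lambda,\ a_2,\ \dots,\ a_{K-1},\ 1-\lambda-a_2-\dots-a_{K-1})\in\Delta_K.
\]

The number of bins is $O(UH)=O(u^{d-1/31})=O(f^\gamma)$. Since $H^{-31/15}\le u^{-2}$, the first coordinate contributes
\[
O\big(Uw^2(H+nu^{-2})\big)=O\big(UH+(f+U)u^{-2}\big)=O(f^\gamma)
\]
to the total cost. Each of the coordinates $2,\dots,K-1$ contributes at most $(f/w^2)(w/u)^2=f^\gamma$. The last coordinate of a bias is minus the sum of the others, so it contributes at most $d$ times their total.\qed

\end{document}
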